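# Sharp Limits on Fixed-Time Consensus in Slow-Fast Zeroth-Order Distributed Time-Varying Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the consensus time of the slow-fast scheme of Li and Huang grows with the size $R$ of the initial state. We keep their assumptions on the graph and the strongly convex costs, and we assume bounded diffusion coefficients. The reduced model of the scheme achieves practically fixed-time consensus (Pfxc). We prove that, with independent excitations, the scheme itself does not, for any value of the small parameter $\varepsilon$. For every odd monotone coupling of superlinear polynomial growth, lasting consensus cannot precede tracking, and its worst-case time is at least of order $\log R$. For small $\varepsilon$ and a large enough tolerance, the coefficient of $\log R$ lies between $1/(\alpha L+O(\varepsilon))$ and $1/(\alpha\mu-O(\varepsilon))$, where $\alpha$ is the gradient gain and $\mu,L$ are the curvature bounds. If the filters have equal rates and start at zero, the signed-power coupling with top exponent $q$ achieves Pfxc if and only if $q>2$, whereas the reduced model needs only $q>1$. Finally, a noise-free quadratic example shows that unequal rates defeat even fixed-time stable signed-power filters, while a filter nonlinearity such as $\sinh$ restores Pfxc.

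## 1 Introduction

Fixed-time protocols [2] are attractive in distributed optimization because they promise agreement by a deadline that does not depend on the initial states. Li and Huang [1] combined such a protocol with zeroth-order information. In their scheme, each agent passes a randomly excited finite-difference estimate through a fast linear filter and descends along the filter output. They establish Pfxc for the reduced model, in which the filter is instantaneous. They then conclude from an approximation theorem that the slow-fast system inherits this property. However, the constant in that theorem depends on the initial state, while Pfxc is a statement about all initial states at once.

The existing theory of interconnections does not decide the matter. Tang, Krstić and Poveda give composite Lyapunov conditions [3, 4] and a small-gain theorem [5] for fixed-time stability. These are sufficient conditions, and they require each subsystem to be fixed-time stable. Mendoza-Avila et al. [6] describe how homogeneous parasitic dynamics affect the stability of a homogeneous system. In the present problem the filter is only exponentially stable, and only part of the slow state, the disagreement, is required to settle. To our knowledge, matching upper and lower bounds on the consensus time have not been obtained in this situation.

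One might expect the filter to add a transient of length at most $O(\varepsilon\log R)$, which a good initialization or a fixed-time filter would remove. This expectation is wrong. The average state converges only exponentially, so the filters follow a large moving signal for a long time. Filters with different rates lag behind this signal by different amounts, and the difference pushes the agents apart.

Under the assumptions of Sections 2 and 3, the contributions are as follows. Lower bounds hold for every consensus tolerance, and upper bounds hold for all sufficiently large tolerances.

- **Independent excitations.** Lasting practical consensus forces practical tracking (Theorem 4.1). Hence Pfxc fails on every admissible instance, even if the agents start in exact agreement. When $\mu=L$ and $\varepsilon$ is small, the consensus time is $(1+O(\varepsilon))(\alpha\mu)^{-1}\log R+O(1)$, whatever the graph and the coupling (Theorem 4.2).

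- **Equal filter rates.** For filters started at zero and a coupling $\phi$, the condition $\int^\infty s\,ds/\phi(s)<\infty$ gives Pfxc on every connected graph, and it is necessary already for two agents. For the coupling of [1], the exact condition on each connected graph is $q>2$, and the time at $q=2$ is of order $\log\log R$ (Theorem 4.3 and Corollary 4.1).

- **Nonlinear filters.** Let $\Psi$ be a monotone filter nonlinearity growing at least like a superlinear power. If $\Psi(s+1)/\Psi(s)\to1$, the logarithmic lower bound persists in a quadratic example with unequal rates. If $\liminf\Psi(s+1)/\Psi(s)>1$, Pfxc holds from all initial states (Theorem 4.4).

Several ideas have precedents. Theorem 4.1 is in the spirit of the internal model principle for synchronizing heterogeneous linear agents [7]. The $\log\log R$ law has the same origin as the $\log\log n$ law of the seed-bank coalescent [8], where a quadratically decaying population feeds a linear reservoir. An integral test of the above type governs the total mass of populations with competition [9]. The proofs also use slow-fast decoupling [10], self-similar solutions of homogeneous gradient flows [11], and max-type Lyapunov functions [12].

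Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 states and proves the results. Section 5 applies them to the example of [1], and Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic Lemmas

For $u,v\in(\mathbb R^d)^n$, put $\langle u,v\rangle=\frac1n\sum_iu_i^Tv_i$ and $|v|^2=\langle v,v\rangle$. We identify $y\in\mathbb R^d$ with $(y,\dots,y)$, which preserves norms. Write $\bar v=\frac1n\sum_iv_i$ and $\Pi v=v-\bar v$, and let $v_{ij}^k$ be the $k$-th coordinate of $v_i-v_j$. Scalar functions act on vectors coordinatewise, and $sig^p(s)=\mathrm{sign}(s)|s|^p$.

The positive constants $c,C$ and the constants in $O(\cdot)$ may change from line to line. They may depend on the system data, including $\varepsilon$, and on fixed auxiliary parameters such as the tolerance. They never depend on time, on the initial state, or on the sample path. The constant in $O(\varepsilon)$ is independent of $\varepsilon$. Differential inequalities are understood almost everywhere.

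**Lemma 2.1.** Let $\Sigma$ be bounded and progressively measurable, let $B$ be a Brownian motion, and let $\xi(t)=\int_0^te^{-(t-s)}\Sigma(s)\,dB(s)$. For all $N,W>0$,
$$\sup_{t\ge0}\ \mathbb E\sup_{s\in[t,t+W]}|\xi(s)|^N\le C,$$
where $C$ depends on $\Sigma$ only through its bound.

*Proof.* The martingale $e^s\xi(s)$ has quadratic variation at most $Ce^{2s}$. Apply the Burkholder–Davis–Gundy inequality on $[0,t+W]$ and multiply by $e^{-Nt}$. ∎

**Lemma 2.2.** Let $q>1$ and $b\ge0$. Suppose $V\ge0$ is absolutely continuous on $[t_0,t]$ and $\dot V\le-cV^q$ wherever $V>b$. Then
$$V(t)\le\max\Big\{b,\ \min\big\{V(t_0),\,(c(q-1)(t-t_0))^{-1/(q-1)}\big\}\Big\}.$$

*Proof.* If $V(t)>b$, then $V>b$ on all of $[t_0,t]$, because $V$ decreases above $b$. Integrate $\frac d{ds}V^{1-q}\ge c(q-1)$. ∎

### 2.2 Graph theory

**Assumption 2.1.** The graph is undirected and connected, with $n\ge2$ vertices and weights $a_{ij}\ge0$. The coupling $\phi:\mathbb R\to\mathbb R$ is continuous, odd and nondecreasing. For some $1<q\le m$, it satisfies $cs^q\le\phi(s)\le Cs^m$ for $s\ge1$.

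This includes the coupling of [1],
$$\phi(s)=\alpha_2s+\alpha_3\,sig^p(s)+\alpha_4\,sig^q(s),\qquad 0<p<1<q,\quad \alpha_2,\alpha_3,\alpha_4>0. \tag{1}$$
Define $\mathcal C_i(v)=\sum_ja_{ij}\phi(v_i-v_j)$. Then
$$\langle u,\mathcal C(v)\rangle=\frac1{2n}\sum_{i,j,k}a_{ij}\,u_{ij}^k\,\phi(v_{ij}^k). \tag{2}$$
Thus $\mathcal C$ is a monotone map, $\mathcal C(v)=\mathcal C(\Pi v)=\Pi\mathcal C(v)$, and $|\mathcal C(v)|\le C(1+|v|)^m$.

**Lemma 2.3.** Let $D=\Pi D$.

(i) There is a constant $c_0\in(0,1]$ such that, for all $\xi$,
$$\langle D,\mathcal C(D+\xi)\rangle\ge|D|\big[c_0\phi(c_0|D|)-C(1+|\xi|)^m\big].$$

(ii) For all $N,K>0$ there is $C_{N,K}$ such that, whenever $|\xi|\le K$,
$$\langle D,\mathcal C(D+\xi)\rangle\ge N|\mathcal C(D+\xi)|-C_{N,K}.$$

*Proof.* (i) Expand $\langle D,\mathcal C(D+\xi)-\mathcal C(\xi)\rangle$ by (2). All terms are nonnegative. By connectedness, some edge and coordinate satisfy $|D_{ij}^k|\ge c|D|$. Keep only that term and use
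$$|\phi(s+b)-\phi(b)|\ge\phi(|s|/2)-\phi(|b|).$$
This follows from monotonicity if $|b|\le|s|/2$, and otherwise its right side is nonpositive. Finally, $|\langle D,\mathcal C(\xi)\rangle|\le C|D|(1+|\xi|)^m$.

(ii) For $|b|\le K'$ and $N'>0$,
$$(s-b)\phi(s)\ge N'|\phi(s)|-(N'+K')\phi(N'+K').$$
Apply this to each term of (2), with $s=D_{ij}^k+\xi_{ij}^k$, $b=\xi_{ij}^k$ and $N'$ large. ∎

## 3 Problem Formulation

### 3.1 Distributed optimization

The agents track the minimizer $x_t^*$ of $f(t,\cdot)=\frac1n\sum_if_i(t,\cdot)$, subject to the relaxed consensus constraint $\mathbb E|\Pi x|^2\le\varrho$. The following conditions are implied by Assumptions 4.2 and 4.3 of [1].

**Assumption 3.1.** Each $f_i$ is $C^2$ and $\mu$-strongly convex in $x$, with $L$-Lipschitz gradient in $x$. Moreover, $\|\nabla f_i(t,x)-\nabla f_j(t,x)\|\le L_3$ and $\|\dot x_t^*\|\le M$.

### 3.2 Slow-fast coupling system

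With $\alpha>0$, the scheme of [1] can be written as
$$dx_i=[-\alpha g_i-\mathcal C_i(x)]\,dt+\sigma_i^x\,dB^x, \tag{3}$$
$$dg_i=\lambda_i(t)\big[A_i/r_i-g_i\big]dt+\beta_\varepsilon\varepsilon^{-1/2}\sigma_i^g\,dB^g. \tag{4}$$
The excitation $r_i(t)\in[1-a,1+a]$, with $0<a<1$, is constant on consecutive *hold intervals* of length $T_r$. The vector $A_i/r_i$ consists of the central difference quotients of $f_i(t,\cdot)$ at $x_i$, with step $\gamma_tr_i$ and $0<\gamma_t\le1$. Each quotient is an average of a partial derivative over a segment, which gives [1, Lemma 4.1]
$$\|A_i/r_i-\nabla f_i(t,x_i)\|\le\tfrac12\sqrt d\,L(1+a). \tag{5}$$

**Assumption 3.2.** Both diffusion coefficients are bounded and progressively measurable, and they may vanish. The rates satisfy $0<\lambda_-\le\lambda_i(t)\le\lambda_+$.

We distinguish two regimes.

- **Independent rates.** Here $\lambda_i=\kappa r_i/\varepsilon$ as in [1], and the values of the excitations are independent and uniform on $[1-a,1+a]$. Thus $\lambda_\pm=\kappa(1\pm a)/\varepsilon$.
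- **Equal rates.** Here $\lambda_1(t)=\dots=\lambda_n(t)=\lambda(t)$. This covers the scheme of [1] with a shared excitation. It also covers the *normalized filter* $\lambda_i=\lambda_\pm=\kappa/\varepsilon$, which needs no shared randomness.

A solution is a continuous adapted process on $[0,\infty)$ satisfying the equations, and we assume that one exists from each initial state. This holds for (3)–(4) when the diffusion coefficients are Lipschitz in the state, since the drift is continuous and one-sided Lipschitz in the state. Uniqueness is not used.

**Definition 3.1.** The consensus time of a solution is
$$\tau_\varrho=\inf\{t\ge0:\ \mathbb E|\Pi x(s)|^2\le\varrho\ \text{ for all }s\ge t\}.$$
For $R\ge3$, consider all solutions with deterministic $x(0)$ and $|x(0)-x_0^*|\le R$. Let $T^{\rm c}_\varrho(R)$ be the supremum of $\tau_\varrho$ under the *cold start* $g(0)=0$. Let $T^{\rm w}_\varrho(R)$ be the supremum under the *warm start* $g_i(0)=A_i(0,x_i(0))/r_i(0)$. A start achieves **Pfxc** if its supremum is bounded in $R$ for some $\varrho$.

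**Remark 3.1.** The tolerance in this definition may be arbitrarily large, so failure of Pfxc cannot be repaired by relaxing it. The warm start places the filter exactly at its quasi-steady state.

## 4 Main results

Assumptions 2.1, 3.1 and 3.2 are in force throughout this section.

### 4.1 Pathwise Analysis

We first remove the stochastic integrals. Let $\xi$ and $\zeta$ be the processes of Lemma 2.1 built from the noise terms of (3) and (4), respectively. Set
$$X=x-\xi,\qquad G=g-\zeta,\qquad w=(1+|\xi|+|\zeta|)^m,$$
$$y=\bar X-x_t^*,\qquad D=\Pi X,\qquad P=\Pi G,\qquad h=\nabla f(t,\bar X).$$
Then $y^Th\ge\mu|y|^2$ and $|h|\le L|y|$. By Lemma 2.1, the supremum of $w$ over a window of fixed length has all moments bounded, uniformly in the window.

Let $F(t,X)=(\nabla f(t,X_i))_i$, and let $\Lambda$ multiply the $i$-th block by $\lambda_i$. The paths of $X$ and $G$ are absolutely continuous. By (5) and Assumption 3.1,
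$$\dot y=-\alpha\bar G+O(w), \tag{6}$$
$$\dot D=-\alpha P-\mathcal C(D+\xi)+O(w), \tag{7}$$
$$\dot G=\Lambda(F(t,X)-G)+O(w)=\Lambda(h-G)+O(|D|+w). \tag{8}$$
Lemma 2.3(i) gives, for a constant $c_1>0$,
$$\frac d{dt}|D|\le-c_0\phi(c_0|D|)+\alpha|P|+Cw\le-c_1|D|^q+\alpha|P|+Cw. \tag{9}$$
Since $q>1$ and $w\ge1$, the term $-c_1|D|^q$ absorbs any fixed multiple of $|D|$ at the cost of enlarging $C$.

**Remark 4.1.** In the reduced model $g_i=A_i/r_i$, inequality (9) holds with $|P|\le L|D|+Cw$. Lemma 2.2 on $[t-1,t]$ then gives Pfxc for every admissible coupling. The lower bounds below are therefore caused by the filter.

Put $W=2/(\alpha\mu)$ and $I=[t,t+W]$. Call a sample path **$K$-calm on $I$** if
$$\sup_Iw\le K,\qquad|D(t)|\le K,\qquad\int_I|D|\le K.$$
Since $|D|\le|\Pi x|+|\xi|$, Markov's inequality shows that
$$\sup_{s\in I}\mathbb E|\Pi x(s)|^2\le\varrho\quad\Longrightarrow\quad\mathbb P(\text{the path is $K$-calm on }I)\ge1-C/K. \tag{10}$$

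The next lemma says that along a calm path the coupling cannot balance a large difference between filter outputs.

**Lemma 4.1.** Fix $K$. If a path is $K$-calm on $I$ and $Z\ge\max\{1,\sup_I|P|\}$, then
$$\sup_I|D|\le CZ^{1/q},\qquad\sup_{s\in I}\Big|\int_t^sP\Big|=o(Z)\quad\text{as }Z\to\infty,$$
uniformly over such paths and over $t$.

*Proof.* The first bound follows from (9) and Lemma 2.2. Taking the inner product of (7) with $D$ and integrating gives
$$\int_I\langle D,\mathcal C(D+\xi)\rangle\le\tfrac12K^2+C(Z+K)\int_I|D|\le CZ.$$
By Lemma 2.3(ii), $\int_I|\mathcal C(D+\xi)|\le(CZ+WC_{N,K})/N$ for every $N$, with $C$ independent of $N$. Hence this integral is $o(Z)$. Integrating (7) from $t$ to $s$ proves the second bound. ∎

**Lemma 4.2.** For each $K$ there is $Z_0$ such that every path that is $K$-calm on $I$ has the following properties.

(i) Under independent rates, if $|r_1-r_2|\ge1/K$ on $I$, then $|y|+|G|\le Z_0$ on $I$.

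(ii) Under equal rates, $|P|\le Z_0$ on $I$.

*Proof.* (i) Suppose there is a sequence of such paths and windows with $Z=\sup_I(|y|+|G|)\to\infty$. Translate each window to $[-W/2,W/2]$. By (6), (8) and Lemma 4.1, the functions $(y,G)/Z$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a limit $(\hat y,\hat G)$ with $\sup(|\hat y|+|\hat G|)=1$.

Lemma 4.1 gives $\Pi\hat G=0$, so $\sup_I|P|=o(Z)$. By (8), uniformly on the window,
$$\dot G_i/\lambda_i=h-G_i+o(Z). \tag{11}$$
Subtract these equations for $i=1,2$ and integrate between two times $s,s'$ of one hold interval. Since $G_1-G_2=o(Z)$, we obtain
$$(\lambda_1^{-1}-\lambda_2^{-1})\,(G_1(s')-G_1(s))=o(Z).$$
The first factor is bounded away from zero, and at most $W/T_r+2$ hold intervals meet the window. Therefore $\hat G$ is a constant $b\in\mathbb R^d$, and (6) gives $\hat y(s)=\hat y(0)-\alpha bs$.

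Integrating (11) over pieces of hold intervals now shows that $\int_s^{s'}(h/Z-b)\to0$ for all $s,s'$. As $h/Z$ is bounded, it converges weakly in $L^2$ to $b$. Average the inequality $\mu|y|^2\le y^Th$ over the window, divide by $Z^2$, and pass to the limit. This yields
$$\mu|\hat y(0)|^2+\frac{\mu\alpha^2W^2}{12}|b|^2\le|b|\,|\hat y(0)|.$$
The coefficient of $|b|^2$ equals $1/(3\mu)$, and the form $\mu s_1^2-s_1s_2+s_2^2/(3\mu)$ is positive definite. Hence $\hat y(0)=b=0$, which contradicts the normalization of the limit.

(ii) Under equal rates, (8) gives
$$\dot P=\lambda(t)\big(\Pi F(t,X)-P\big)+O(w),\qquad|\Pi F(t,X)|\le L|D|. \tag{12}$$
Thus $P(s)=\exp(-\int_t^s\lambda)P(t)+O(1)$ along a calm path. With $Z=1+\sup_I|P|$, it follows that $|\int_IP|\ge cZ-C$. Lemma 4.1 then bounds $Z$. ∎

### 4.2 Consensus Time under Independent Rates

The first theorem shows that the agents cannot remain together until they are near the optimal trajectory.

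**Theorem 4.1.** Let the rates be independent, and let $\varepsilon,\varrho,\eta>0$. There is a constant $Z_1$ such that, for every solution and every $t\ge0$,
$$\sup_{s\in[t,t+2/(\alpha\mu)]}\mathbb E|\Pi x(s)|^2\le\varrho\quad\Longrightarrow\quad\mathbb P\big(|x(t)-x_t^*|+|g(t)|\le Z_1\big)\ge1-\eta.$$

*Proof.* The probability that $|r_1-r_2|<1/K$ somewhere on $I$ is at most $(W/T_r+2)/(aK)$. By (10), for large $K$ the hypotheses of Lemma 4.2(i) hold with probability at least $1-\eta$. Take $Z_1=Z_0+2K$. ∎

To turn this into a time bound, put
$$\ell=\alpha L\,\frac{1+a}{1-a},\qquad\delta_\varepsilon=\frac{2\ell^2}{\lambda_-}=\frac{2\ell^2\varepsilon}{\kappa(1-a)}.$$

**Theorem 4.2.** Let the rates be independent, and let $T_\varrho$ denote either $T^{\rm c}_\varrho$ or $T^{\rm w}_\varrho$.

(i) For every choice of the parameters there is $\nu>0$ such that, for every $\varrho>0$,
$$T_\varrho(R)\ge\nu^{-1}\log R-C.$$
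This bound holds for every solution that starts in exact consensus at distance $R$ from $x_0^*$. In particular, neither start achieves Pfxc.

(ii) If $\lambda_-\ge6\ell$, one may take $\nu=\alpha L+\delta_\varepsilon$.

(iii) If $\lambda_-\ge6\ell$ and $\delta_\varepsilon<\alpha\mu$, there is $\varrho_0$ such that, for $\varrho\ge\varrho_0$,
$$\frac{\log R}{\alpha L+\delta_\varepsilon}-C\le T_\varrho(R)\le\frac{\log R}{\alpha\mu-\delta_\varepsilon}+C.$$

*Proof.* For $\nu>0$, let $J_\nu(t)=\int_0^te^{-\nu(t-s)}w(s)\,ds$. Its second moment is bounded uniformly in $t$.

(i) Let $V=|y|+|G|-|D|$. By (6), (8) and (9),
$$\dot V\ge-C(|y|+|G|+|D|)+c_1|D|^q-Cw\ge-\nu V-Cw$$
for a suitable $\nu$. A start in exact consensus has $V(0)\ge R$, so
$$C(|y(t)|+|G(t)|)\ge Re^{-\nu t}-CJ_\nu(t). \tag{13}$$
Let $t>\tau_\varrho$. By Theorem 4.1 and Markov's inequality, with positive probability both $|y(t)|+|G(t)|$ and $J_\nu(t)$ are at most a constant. Hence $Re^{-\nu t}\le C$, which proves (i).

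(ii) Define, for each sample path,
$$b_i(t)=\int_t^\infty\exp\Big(-\int_t^s\lambda_i\Big)ds\in[\lambda_+^{-1},\lambda_-^{-1}],\qquad\dot b_i=\lambda_ib_i-1.$$
These weights depend on future rates. This is harmless because no stochastic integral is taken. Put
$$z=y-\frac\alpha n\sum_ib_iG_i,\qquad u=\frac{\alpha|G|}{\lambda_-},\qquad\omega=\frac1n\sum_i\lambda_ib_i.$$
Then $|z-y|\le u$ and $0<\alpha L\omega\le\ell$. The equation for $b_i$ gives
$$\Big|\int_s^t(\omega-1)\Big|\le1/\lambda_-. \tag{14}$$

By (6) and (8), $\dot z=-\alpha\omega h+O(|D|+w)$. Since $h$ is within $Lu$ of $\nabla f(t,x_t^*+z)$,
$$-\alpha L\omega|z|-\ell u-C(|D|+w)\le\frac d{dt}|z|\le-\alpha\mu\omega|z|+\ell u+C(|D|+w).$$
Equation (8) also gives $\dot u\le-\lambda_-u+\ell(|z|+u)+C(|D|+w)$. Let $S=u+|D|/10$. Using (9), $\alpha|P|\le\lambda_-u$ and $\ell\le\lambda_-/6$, we obtain, for every fixed $N$,
$$\dot S\le\ell|z|-\tfrac{11}{15}\lambda_-u-N|D|+C_Nw.$$

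Set $\theta=2\ell/\lambda_-\le1/3$, so that $\theta\ell=\delta_\varepsilon$, and let $V_\pm=|z|\pm\theta S$. For every fixed $N$,
$$\dot V_+\le-(\alpha\mu\omega-\delta_\varepsilon)|z|-\tfrac7{15}\ell u-N|D|+C_Nw,$$
$$\dot V_-\ge-(\alpha L\omega+\delta_\varepsilon)|z|+\tfrac7{15}\ell u+N|D|-C_Nw.$$
Since $\theta(\alpha L\omega+\delta_\varepsilon)\le\frac49\ell<\frac7{15}\ell$, a large $N$ gives
$$\dot V_+\le-(\alpha\mu\omega-\delta_\varepsilon)V_++Cw,\qquad\dot V_-\ge-(\alpha L\omega+\delta_\varepsilon)V_--Cw. \tag{15}$$

For either start from exact consensus, $u(0)\le R/6+C$, and so $V_-(0)\ge R-\frac43u(0)\ge\frac79R-C$. For large $R$, (14) and (15) therefore give (13) with $\nu=\alpha L+\delta_\varepsilon$. The argument in (i) applies, and bounded $R$ is covered by enlarging $C$.

(iii) Every initial state in Definition 3.1 has $V_+(0)\le CR$. Moreover, $|\Pi x|\le CV_++w$. By (14) and (15),
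$$\big(\mathbb E|\Pi x(t)|^2\big)^{1/2}\le CRe^{-(\alpha\mu-\delta_\varepsilon)t}+C.$$
This gives the upper bound, and the lower bound is (ii). ∎

**Remark 4.2.** The coefficients in (iii) do not involve the graph, the coupling or the noise. Larger consensus gains and larger exponents therefore cannot remove the term $\log R$. When $\mu=L$, both coefficients tend to $1/(\alpha\mu)$ as $\varepsilon\to0$, although the coefficient for the reduced model is zero.

### 4.3 Consensus Time under Equal Rates

With equal rates, (12) shows that the average state no longer drives the disagreement. A second obstruction remains, because the filter stores the integral of the initial disagreement. Define
$$\Gamma(R)=1+\int_1^R\frac{s}{\phi(s)}\,ds\quad(R\ge1),\qquad\Gamma(R)=1\quad(0\le R\le1).$$

**Theorem 4.3.** Let the rates be equal. There is $\varrho_0$ such that the following upper bounds hold for $\varrho\ge\varrho_0$. The lower bounds hold for every $\varrho>0$.

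(i) $\lambda_+^{-1}\log R-C\le T^{\rm w}_\varrho(R)\le\lambda_-^{-1}\log R+C$.

(ii) $T^{\rm c}_\varrho(R)\le\lambda_-^{-1}\log\Gamma(R)+C$.

(iii) If $\phi$ is given by (1), or if $n=2$, then $T^{\rm c}_\varrho(R)\ge\lambda_+^{-1}\log\Gamma(R)-C$.

*Proof.* **Step 1: the decay rate.** Let
$$S_+=|P|^2+|D|^2,\qquad S_-=\max\{|P|^2-|D|^2,0\},\qquad\vartheta=\frac{q+1}{2q}<1.$$
For either sign, $|P|\le\sqrt{S_\pm}+|D|$. Wherever $S_\pm>0$, (9) and (12) give
$$\pm\tfrac12\dot S_\pm\le\mp\lambda_\mp S_\pm+C\big(\sqrt{S_\pm}+|D|\big)(|D|+w)-c_1|D|^{q+1}.$$
By Young's inequality, the last two terms sum to at most $C(S_\pm^\vartheta+w^{q+1})$. Also $\dot S_\pm=0$ almost everywhere on $\{S_\pm=0\}$.

Let $s_+=\mathbb ES_+$. For an arbitrary event $\Omega'$, let $s_-=\mathbb E[1_{\Omega'}S_-]$. These functions are finite and continuous, since $\frac d{dt}(|P|+|D|)\le C(|P|+|D|+w)$. Integrate the pathwise inequalities, take expectations and use Jensen's inequality. In the sense of Dini derivatives,
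$$\dot s_+\le-2\lambda_-s_++C(s_+^\vartheta+1),\qquad\dot s_-\ge-2\lambda_+s_--C(s_-^\vartheta+1).$$
For a sufficiently large fixed $s_0$ and all $s_1\ge s_0$, the bound $\vartheta<1$ gives
$$\int_{s_0}^{s_1}\frac{ds}{2\lambda_\mp s\mp C(s^\vartheta+1)}=\frac{\log s_1}{2\lambda_\mp}+O(1).$$
Thus $s_+$ falls from $s_1$ to $s_0$ within time $(2\lambda_-)^{-1}\log s_1+C$ and then stays at most $s_0$. Likewise, $s_-$ needs time at least $(2\lambda_+)^{-1}\log s_1-C$ to fall from $s_1$ to any fixed level.

**Step 2: upper bounds.** Take $\varrho_0\ge2s_0+2\sup_t\mathbb E|\xi(t)|^2$, which can be done uniformly over solutions by Lemma 2.1. A warm start has $s_+(0)\le CR^2$, and this proves the upper bound in (i).

For a cold start, note that $\Gamma$ is Lipschitz. The first inequality in (9) gives
$$\frac d{dt}\Gamma(c_0|D|)\le-c_0^3|D|+C(|P|+w).$$
This also holds where $c_0|D|\le1$, since the left side vanishes almost everywhere there. By (12), the function $V=|P|+\lambda_+Lc_0^{-3}\,\Gamma(c_0|D|)$ therefore satisfies $\dot V\le C(V+w)$, and $V(0)\le C\Gamma(R)$.

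Let $w^*=\sup_{[0,1]}w$. Grönwall's inequality gives $\sup_{[0,1]}|P|\le C(\Gamma(R)+w^*)$. By (9) and Lemma 2.2, $|D(1)|\le C(\Gamma(R)+w^*)^{1/q}$. Hence $s_+(1)\le C\Gamma(R)^2$, and Step 1 proves (ii).

**Step 3: reduction of the lower bounds.** Let $\Gamma_*=R$ for the warm start and $\Gamma_*=\Gamma(R)$ for the cold start. We may assume $\Gamma_*\to\infty$, since otherwise there is nothing to prove. Fix $K$ with $\mathbb P(w^*\le K)\ge3/4$ for every solution.

We will find a unit vector $v=\Pi v$ and a time $t_0\in(0,1]$, both independent of $R$, such that $x(0)=x_0^*+Rv$ gives
$$\sup_{[0,1]}|P|\le C\Gamma_*,\qquad|P(t_0)|\ge c\Gamma_*-C\qquad\text{on }\{w^*\le K\}. \tag{16}$$
Given (16), Lemma 2.2 yields $|D(t_0)|\le C\Gamma_*^{1/q}$. For large $R$, it follows that $S_-(t_0)\ge c\Gamma_*^2$ on this event.

Let $t>\max\{\tau_\varrho,1\}$. By (10) and Lemma 4.2(ii), $|P(t)|\le Z_0$ with probability at least $3/4$, for a constant $Z_0$. Let $\Omega'$ be the intersection of the two events. Then $s_-(t_0)\ge c\Gamma_*^2$ and $s_-(t)\le Z_0^2$. Step 1 gives $t\ge\lambda_+^{-1}\log\Gamma_*-C$, as required.

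From now on we work on $\{w^*\le K\}$. For the warm start, any $v$ will do. Strong convexity gives $\langle v,P(0)\rangle\ge\mu R-C$. Grönwall's inequality gives $|P|+|D|\le CR$, and hence $|\dot P|\le CR$, on $[0,1]$. So (16) holds for small $t_0$.

**Step 4: proof of (16) for the cold start.** We compare $D$ with a curve $z(t)v$, where $\dot z=-\psi(z)$ and $z(0)=R$. Write $U=D-zv$ and $Q(t)=\int_0^tz$. We claim that $v$ and $\psi$ can be chosen so that
$$|U(t)|\le C\Big(1+Q(t)+\int_0^t|P|\Big),\qquad0\le t\le1. \tag{17}$$

*Case 1: $\phi$ is given by (1).* Since $\Gamma$ is unbounded, $q\le2$. Let $\mathcal C^q$ be the part of $\mathcal C$ that comes from $\alpha_4sig^q$. It is the gradient of
$$\Phi(v)=\frac{\alpha_4}{2n(q+1)}\sum_{i,j,k}a_{ij}|v_{ij}^k|^{q+1}.$$
Let $v$ minimize $\Phi$ on the unit sphere of the range of $\Pi$. Then $\mathcal C^q(v)=\chi v$ with $\chi=(q+1)\Phi(v)>0$. Take $\psi(z)=\chi z^q$. By (7),
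$$\dot U=-[\mathcal C(D+\xi)-\mathcal C(zv+\xi)]-[\mathcal C(zv+\xi)-\mathcal C^q(zv)]-\alpha P+O(1).$$
The first bracket has nonnegative inner product with $U$, by monotonicity. The second is $O(1+z)$, because $\xi$ is bounded and $q\le2$. This proves (17).

*Case 2: $n=2$.* Let $v_1=-v_2$ be the first coordinate vector, and take $\psi(z)=a_{12}\phi(2z)$. Each coordinate of $U_1=-U_2$ satisfies
$$\dot U_1^k=-a_{12}\big[\phi(2zv_1^k+2U_1^k+\xi_{12}^k)-\phi(2zv_1^k)\big]+O(|P|+1).$$
When $2|U_1^k|>|\xi_{12}^k|$, the bracket is zero or has the sign of $U_1^k$. Since $\xi$ is bounded, (17) follows.

In both cases, (12) gives $\frac d{dt}|P|\le C(z+|U|+1)$, and $P(0)=0$. Since $Q$ is nondecreasing, (17) and Grönwall's inequality give
$$|P(t)|+|U(t)|\le C(1+Q(t)),\qquad0\le t\le1. \tag{18}$$
Strong convexity gives $\langle v,\Pi F(t,X)\rangle\ge\mu z-L|U|$. Integrating (12) and using (18), we find
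$$\langle v,P(t)\rangle\ge\lambda_-\mu Q(t)-Ct(1+Q(t)). \tag{19}$$
Fix $t_0\in(0,1]$ with $Ct_0\le\lambda_-\mu/2$.

By Lemma 2.2, $z(t_0)$ is bounded independently of $R$. Also, $1+\int_1^Rs\,ds/\psi(s)$ is comparable to $\Gamma(R)$. In Case 1 this holds because $\psi$ and $\phi$ are comparable on $[1,\infty)$. In Case 2 it follows from $\phi(2s)\ge\phi(s)$ and the substitution $s\mapsto2s$. Changing variables from $t$ to $z$ while $z\ge1$ therefore gives
$$Q(1)\le C\Gamma(R),\qquad Q(t_0)\ge c\Gamma(R)-C.$$
Together with (18) and (19), this proves (16). ∎

**Corollary 4.1.** With equal rates and the coupling (1), the cold start achieves Pfxc if and only if $q>2$. For the normalized filter and $\varrho\ge\varrho_0$,
$$T^{\rm c}_\varrho(R)=\begin{cases}\dfrac\varepsilon\kappa(2-q)\log R+O(1),&1<q<2,\\[2mm]\dfrac\varepsilon\kappa\log\log R+O(1),&q=2,\\[2mm]O(1),&q>2.\end{cases}$$

*Proof.* In the three cases, $\Gamma(R)$ is comparable to $R^{2-q}$, $\log R$ and $1$. Apply Theorem 4.3(ii) and (iii). ∎

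### 4.4 Nonlinear Filters

The results of [3–5] suggest making the fast subsystem fixed-time stable. We therefore replace (4) by
$$dg_i=\lambda_i(t)\,\Psi\big(A_i/r_i-g_i\big)\,dt+\beta_\varepsilon\varepsilon^{-1/2}\sigma_i^g\,dB^g. \tag{20}$$
Here $\Psi$ is continuous, odd and nondecreasing, and $\Psi(s)\ge cs^{q'}$ for $s\ge1$ with some $q'>1$. After lowering one of the two exponents, we may assume $q'=q$. Relations (6), (7) and (9) do not involve the filter equation and remain valid.

**Theorem 4.4.** Consider the system (3), (20).

(i) Suppose $\Psi(s+1)/\Psi(s)\to1$ as $s\to\infty$. Take $d=1$, $f_i(t,x)=\mu x^2/2$, zero noise, and constant rates with $\lambda_1<\lambda_2$. Then, for every $\varrho>0$,
$$\liminf_{R\to\infty}\frac{T^{\rm w}_\varrho(R)}{\log R}\ge\frac1{\alpha\mu}.$$

(ii) Suppose $\liminf_{s\to\infty}\Psi(s+1)/\Psi(s)>1$. For any admissible costs, noise and rates, there is $\varrho_0$ such that every solution, from any initial state $(x(0),g(0))$, satisfies $\mathbb E|\Pi x(t)|^2\le\varrho_0$ for all $t\ge1$.

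*Proof.* (i) Here $A_i/r_i=\mu x_i$ and $w=1$. Solutions are global, because $|g_i|$ can increase only while $|g_i|\le\mu|x_i|$, and $\frac d{dt}|x|\le\alpha|g|$. Start from $x_i(0)=R$ and $g_i(0)=\mu R$. The lags $l_i=g_i-\mu y$ satisfy
$$\dot y=-\alpha\bar g,\qquad\dot l_i=\alpha\mu\bar g-\lambda_i\Psi(l_i-\mu D_i). \tag{21}$$

Fix $\eta\in(0,\mu/2)$, put $\eta'=\eta/(2\mu\sqrt n)$, and consider the cone
$$\max_i|l_i|\le\eta y,\qquad|D|\le\eta'y.$$
In this cone, $\mu|D_i|\le\eta y/2$, $|P|\le\eta y$ and $|\bar g-\mu y|\le\eta y$. On the faces $|l_i|=\eta y$ and $|D|=\eta'y$ we have, respectively,
$$\frac d{dt}(|l_i|-\eta y)\le Cy-\lambda_-\Psi(\eta y/2),\qquad\frac d{dt}(|D|-\eta'y)\le C(y+1)-c_1(\eta'y)^q.$$
Both right sides are negative when $y$ exceeds a constant $Y$. Hence the solution stays in the cone, with $y(t)\ge Re^{-\alpha(\mu+\eta)t}$, for as long as this last quantity exceeds $Y$.

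Let $t>\tau_\varrho$ and $Z=Re^{-\alpha(\mu+\eta)(t+3)}$. We show that $Z$ is bounded by a constant. On $[t,t+3]$ we have $\mu|D_i|\le K:=\mu\sqrt{n\varrho}$. Choose a large $N$, then a large $N_1>N+1$, and suppose that $Z>Y$ is large in terms of both. Then $\bar g\ge\mu Z/2$ on this interval.

First, the lags become large. When $-l_i>2K+2$, (21) gives $\frac d{dt}(-l_i)\le-c(-l_i)^q$. By Lemma 2.2, $l_i(t+\frac12)\ge-C$. Whenever $l_i\le N_1$,
$$\dot l_i\ge\alpha\mu^2Z/2-\lambda_+\Psi(N_1+K).$$
For large $Z$, it follows that $l_i\ge N_1$ on $[t+1,t+3]$.

Next, the lags separate. Let $\Delta=l_1-l_2=g_1-g_2$. The hypothesis and monotonicity imply $\Psi(s+b)/\Psi(s)\to1$ for each fixed $b$. Hence, for large $N_1$, at times in $[t+1,t+3]$ with $\Delta\le N$,
$$\dot\Delta\ge\lambda_2\Psi(l_2-K)-\lambda_1\Psi(l_2+N+K)\ge\tfrac12(\lambda_2-\lambda_1)\Psi(l_2)\ge c(N_1-\Delta)^q.$$
The last step uses $l_2=l_1-\Delta\ge N_1-\Delta$, and $c$ is independent of $N_1$. Apply Lemma 2.2 to $\max\{N_1-\Delta,0\}$ with threshold $N_1-N$. For large $N_1$, it gives $\Delta\ge N$ on $[t+2,t+3]$.

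On this last interval, $\frac d{dt}(x_1-x_2)\le-\alpha N+C$, with $C$ independent of $N$. For large $N$, this contradicts $|x_1-x_2|\le2\sqrt{n\varrho}$. Thus $Z\le C$, and so
$$\tau_\varrho\ge\frac{\log R}{\alpha(\mu+\eta)}-C.$$
Let $R\to\infty$ and then $\eta\to0$.

(ii) The hypothesis gives $b\ge2$ such that $\Psi(s+b)\ge2(\lambda_+/\lambda_-)\Psi(s)$ for all $s\ge0$. We claim that, for $\lambda,\lambda'\in[\lambda_-,\lambda_+]$,
$$s'-s\ge b\quad\Longrightarrow\quad\lambda'\Psi(s')-\lambda\Psi(s)\ge\tfrac12\lambda_-\Psi\big((s'-s)/2\big). \tag{22}$$
By oddness we may assume $s'\ge|s|$, so that $s'\ge(s'-s)/2$. Then $\lambda\Psi(s)\le\frac12\lambda_-\Psi(s')$, by the choice of $b$ if $s\ge0$ and trivially otherwise. This proves (22).

Let $H=\max_{i,j,k}(G_i^k-G_j^k)$, so that $|P|\le\sqrt d\,H$. At almost every time, $\dot H=\dot G_i^k-\dot G_j^k$ for a maximizing triple. Let $s$ and $s'$ be the $k$-th coordinates of the arguments of $\Psi$ for agents $i$ and $j$. By (5) and Assumption 3.1, there is a constant $C_1$ with
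$$s'-s\ge H-C_1(|D|+w).$$

Let $V=\max\{H,4C_1|D|\}$, and suppose $V>Nw$ for a large constant $N$. If $V=H$, then $s'-s\ge H/2$, and (22) gives $\dot V\le-\frac12\lambda_-\Psi(V/4)+Cw$. If $V=4C_1|D|$, then (9) gives $\dot V\le-cV^q+CV$. For large $N$, both cases yield $\dot V\le-cV^q$.

Lemma 2.2 on $[t-1,t]$ now gives $V(t)\le C\sup_{[t-1,t]}w$. The conclusion follows from Lemma 2.1. ∎

**Remark 4.3.** Part (i) covers $\Psi=sig^{p'}+sig^{q'}$ for all $0<p'<1<q'$. In that case the boundary-layer system is fixed-time stable and the reduced model achieves Pfxc, yet the interconnection does not, however large the rates are. This is consistent with [3–5], which require fixed-time stability of the whole slow state. Part (ii) covers $\Psi=\sinh$. It concerns consensus only and makes no claim about tracking.

## 5 Example

We evaluate the bounds for the instance simulated in [1]. It has ten agents on a cycle, costs $f_i=\frac12\|x-c_i\sin t\|^2$, and parameters
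$$\mu=L=1,\quad\alpha=3,\quad\kappa=1,\quad\varepsilon=0.01,\quad a=0.1,\quad q=1.4.$$
Thus $\lambda_-=90$, $\ell=11/3$ and $\delta_\varepsilon=121/405<0.3$. For a sufficiently large tolerance, the results of Section 4 give the following consensus times, up to additive constants.

| Design | Consensus time |
|---|---|
| Independent excitations, either start, any $q>1$ | between $(\log R)/3.3$ and $(\log R)/2.7$ |
| Normalized filter, warm start, any $q>1$ | $0.01\log R$ |
| Normalized filter, cold start, $q=1.4$ | $0.006\log R$ |
| Normalized filter, cold start, $q=2$ | $0.01\log\log R$ |
| Normalized filter, cold start, $q>2$ | bounded |

With a shared excitation and $q=1.4$, Pfxc also fails, by Theorem 4.3. The simulation in [1] draws its initial states from $[-3,3]^2$, so it does not probe this growth.

## 6 Conclusion

The slow-fast scheme of [1] does not inherit fixed-time consensus from its reduced model. With independent excitations, consensus must wait for the optimization transient, and no admissible coupling changes this. With equal rates and the signed-power coupling, Pfxc fails for the warm start, and it holds for the cold start exactly when $q>2$. Three local changes therefore restore it: normalize the filter, start it at zero, and take $q>2$.

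Several questions remain open. The lower bound in Theorem 4.3(iii) has not been proved for a general coupling on a general graph. The additive constants and the smallest attainable tolerance have not been optimized. The tracking performance of the filters in Theorem 4.4(ii) also remains to be studied.
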